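\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Acc}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{Efficiently learning noisy-OR networks on arbitrary DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the directed acyclic graph (DAG) of a Bayesian network from i.i.d.\ samples, when the order of the variables is unknown. For undirected models, Bresler showed that every bounded-degree Ising model on $p$ nodes can be learned in time about $p^2$. Much less is known for discrete directed models. The general problem is NP-hard, and the standard guarantees assume a quantitative form of faithfulness and require a search over $p^d$ conditioning sets, where $d$ is the in-degree.

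We show that neither the assumption nor the search is needed for noisy-OR networks. Given only upper and lower bounds on the parameters, we recover the Markov equivalence class of an arbitrary DAG from $O(\log p)$ samples in time $O(p^2\log p)$. Out-degrees are unrestricted, so Markov blankets may have linear size. The proof uses a structural property: conditioned on any set of nodes being inactive, the endpoints of an edge have log odds ratio at least the minimum edge weight. The property extends to a nonparametric class of mechanisms with diminishing returns, and to cascades on graphs with feedback cycles.
\end{abstract}

\section{Introduction}

Graphical models come in two kinds, undirected and directed, and the first task in fitting either kind is to find the graph. On trees the two kinds coincide, and the algorithm of Chow and Liu~\cite{CL} finds the graph in time quadratic in the number of nodes $p$. Bresler~\cite{Bre} extended this running time to Ising models on all graphs of bounded degree. Earlier efficient algorithms had mostly relied on decay of correlations. He showed that a local structural property, true of every such model, can take its place.

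This paper asks the same question for directed models, also called Bayesian networks. Here the customary assumption is \emph{faithfulness}: dependencies suggested by the graph must be visible in the distribution. It can fail because different paths may cancel, and because conditioning on a common effect creates dependence between its causes. Directed models also pose a second difficulty. The natural measure of sparsity is the in-degree, and a node with few parents may have very many children. Such a node is almost determined by the other variables, whereas the undirected algorithms need every variable to remain random given the rest.

We overcome both difficulties for the noisy-OR model~\cite{Pearl}. Like the Ising model, it has binary variables and one parameter for each node and each edge. It underlies large systems for medical diagnosis~\cite{QMR}, and it is the acyclic case of the independent cascade model of contagion~\cite{KKT03}.

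\subsection{Complexity of Bayesian network learning}

Finding an optimal Bayesian network is NP-hard, even for bounded in-degree and unlimited data~\cite{CHM}. The PC algorithm~\cite{SGS} avoids this obstacle by assuming faithfulness. For each pair of nodes it searches for a set that makes them conditionally independent, which takes on the order of $p^{d+2}$ tests for in-degree $d$. Finite-sample guarantees need \emph{strong} faithfulness, a lower bound on the relevant dependencies~\cite{KB}. In the Gaussian case this can exclude most parameter values~\cite{URBY}.

Faster algorithms add conditions. Mokhtarian et al.~\cite{MAGK} eliminate variables one at a time, given faithfulness and the Markov blankets. Other methods identify the order from conditions on noise variances~\cite{GH} or on conditional entropies~\cite{GA}. One can also regard a Bayesian network as an undirected model with interactions of order $d+1$. The algorithms for such models~\cite{HKM,KM} take time $p^{\Theta(d)}$, need a bound on the total interaction at each node, and do not return a DAG. We know of no earlier polynomial-time guarantee covering noisy-OR networks on all DAGs of bounded in-degree.

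\subsection{Results}

We begin with the structural property. Call a node inactive if its value is $0$.

\begin{proposition}[Structural property -- informal]
In a noisy-OR network, condition on an arbitrary set of nodes being inactive. Any two of the remaining nodes that are joined by an edge have log odds ratio at least the minimum edge weight.
\end{proposition}

The bound depends neither on the graph nor on the conditioning set. Proposition~\ref{p:struct} gives the exact statement, together with a bound for paths of length two. In the terminology of~\cite{RSZ}, adjacency faithfulness holds automatically.

\begin{theorem}[Algorithm performance -- informal]
Consider a noisy-OR network on an arbitrary DAG with $p$ nodes. Suppose that all parameters are at least $\alpha$ and that the parameters entering each node sum to at most $\lambda$. The Markov equivalence class of the DAG can be recovered from $f\log p$ samples in time $fp^2\log p$, where $f=\exp(\mathrm{poly}(\lambda/\alpha))$.
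\end{theorem}

The formal version is Theorem~\ref{t:main}. Theorem~\ref{t:ext} gives two extensions. The first treats arbitrary mechanisms with diminishing returns. The second recovers the skeleton of a bounded-degree contagion network, cycles allowed, from snapshots of who was infected.

The algorithm has two parts. To screen for the neighbors of $v$, it greedily conditions on nodes being inactive so as to lower the odds that $v$ is active. This can miss a neighbor with many children, because the children serve as substitutes for it. A missed neighbor, however, must be almost forced to be inactive. We show that a bounded set can force only boundedly many nodes, so all of them can be added to the list of candidates.

Screening fails when $v$ itself has many children. The second part of the algorithm therefore deletes nodes that behave like sinks, until every node has been reached. Some deleted nodes are not true sinks, and their deletion can take the remaining distribution out of the noisy-OR family. We prove that the damage stays inside small cliques, which a second deletion rule removes.

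Section~\ref{s:prelim} defines the model and Section~\ref{s:infl} the statistics we use. Section~\ref{s:alg} states the algorithm and Section~\ref{s:correct} analyzes it. The structural property is proved in Sections~\ref{s:struct} and~\ref{s:tech}, and the extensions in Section~\ref{s:ext}.

\subsection{Other related work}

Growing a bounded superset of a neighborhood and then pruning it is the strategy of~\cite{Bre}. Greedy conditioning on a single value, analyzed through submodularity, was used for ferromagnetic Boltzmann machines by Bresler, Koehler and Moitra~\cite{BKM}. Recursive deletion of sinks appears in~\cite{GH,MAGK}. For noisy-OR networks, our Lemma~\ref{l:super} is the directed form of a percolation inequality of van den Berg and Kahn~\cite{BK,BHK}. We prove it for the wider class of mechanisms that Kempe, Kleinberg and Tardos call decreasing cascades~\cite{KKT05}.

Earlier provable algorithms for noisy-OR networks concern two-layer networks with a hidden layer~\cite{JHS,AGMR}, or use interventions~\cite{HEH}. Contagion networks have been learned from infection times~\cite{NS}, and from noisy or absent times under further restrictions on the graph or the weights~\cite{HC}. For undirected models with general higher-order interactions, noisy parity is an obstacle to fixed polynomial time. Gaitonde, Moitra and Mossel~\cite{GMM} avoid it by observing dynamics in place of independent samples.

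\section{Preliminaries}\label{s:prelim}

\subsection{Noisy-OR networks}

Let $G$ be a DAG on a set $V$ of $p$ nodes, and let $\pa(v)$ be the set of parents of $v$. The words ``earlier'' and ``later'' refer to a fixed topological order, which the algorithm does not know. We write $S+j$ for $S\cup\{j\}$. The vector $X\in\{0,1\}^V$ is generated in topological order by
\[
\P(X_v=0\mid \text{earlier nodes})=\exp\big(-s_v(X_{\pa(v)})\big).
\]
Fix $0<\alpha\le1\le\lambda$. The model is a \emph{noisy-OR network} if
\[
s_v(x)=b_v+\sum_{a\in\pa(v)}w_{av}x_a,\qquad b_v\ge\alpha,\quad w_{av}\ge\alpha,\quad b_v+\sum_{a\in\pa(v)}w_{av}\le\lambda .
\]
More generally, it is a \emph{submodular network} if each $s_v$ is submodular, takes values in $[\alpha,\lambda]$, and increases by at least $\alpha$ whenever one parent changes from $0$ to $1$. In both cases the in-degree is at most some integer $d\le\lambda/\alpha$. Nothing is assumed about out-degrees.

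Let $Z_S$ be the event that all nodes of $S$ are inactive, and set
\[
q(S)=\P(Z_S),\qquad \delta=\alpha e^{-\lambda}.
\]
Note that $\delta\le\min\{e^{-\lambda},1-e^{-\alpha}\}$. Revealing the variables in topological order gives the following bounds.

\begin{lemma}\label{l:prob}
For every $T\subseteq V$ and $x_T\in\{0,1\}^T$,
\[
\P(X_T=x_T)\ge\delta^{|T|}\qquad\text{and}\qquad e^{-\lambda|T|}\le q(T)\le e^{-\alpha|T|}.
\]
\end{lemma}

\subsection{Bayesian network learning}

The \emph{skeleton} of $G$ is its underlying undirected graph. A path $a-c-b$ in the skeleton is \emph{unshielded} if $a$ and $b$ are not adjacent, and is a \emph{collider} if $a\to c\leftarrow b$. Two DAGs are \emph{Markov equivalent} if they impose the same conditional independences. This holds exactly when they have the same skeleton and the same unshielded colliders~\cite{VP}. The direction of an isolated edge cannot in general be identified, so the goal is to output a DAG that is Markov equivalent to $G$. The algorithm receives $\alpha,\lambda,d$ and $n$ independent samples of $X$.

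For $U\subseteq V$, let $G_U$ be the induced DAG and let $N_U(v)$ be the set of neighbors of $v$ in it. The \emph{family} of a node consists of the node and its parents. The \emph{blanket} of $v$ in $G_U$ is the set of other nodes that share a family of $G_U$ with $v$. If the law of $X_U$ factorizes along $G_U$, then $X_v$ is independent of the rest of $X_U$ given the blanket.

\section{Measuring the influence of a variable}\label{s:infl}

For $A\subseteq S\subseteq V\setminus\{v\}$, write $X_S=\one_A$ for the event that $A$ is the set of active nodes in $S$. Define the conditional log odds
\[
\ell_v(S;A)=\log\frac{\P(X_v=1\mid X_S=\one_A)}{\P(X_v=0\mid X_S=\one_A)},\qquad \ell_v(S)=\ell_v(S;\varnothing).
\]
Our measure of influence is the log odds ratio given $Z_S$. For distinct $a,b\notin S$,
\begin{equation}\label{e:nu}
\nu(a,b\mid S)=\log\frac{p_{11}\,p_{00}}{p_{10}\,p_{01}},\qquad p_{ij}=\P(X_a=i,\,X_b=j,\,Z_S).
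\end{equation}
It is symmetric in $a$ and $b$, and it equals $\ell_a(S+b;\{b\})-\ell_a(S+b)$.

We also measure how far $v$ is from being a noisy-OR of a set $B$. Let $h(A)=-\log\P(X_v=0\mid X_B=\one_A)$, and for distinct $a,b\in B$ put
\[
\kappa_v(a,b\mid B)=h(\{a,b\})-h(\{a\})-h(\{b\})+h(\varnothing).
\]

A hat indicates that $\P$ has been replaced by the empirical distribution $\widehat\P$. Let $\Acc(m,\epsilon)$ be the event that
\[
\big|\log\widehat\P(X_T=x_T)-\log\P(X_T=x_T)\big|\le\epsilon\qquad\text{for all }|T|\le m\text{ and all }x_T.
\]
On this event, statistics involving at most $m$ nodes are accurate. The errors in $\widehat\ell$, $\widehat\nu$ and $\widehat\kappa$ are at most $2\epsilon$, $4\epsilon$ and $8\epsilon$.

\begin{lemma}\label{l:sample}
If $\epsilon\le1$ and $n\ge12m\,\epsilon^{-2}\delta^{-m}\log(6p/\zeta)$, then $\Acc(m,\epsilon)$ has probability at least $1-\zeta$.
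\end{lemma}

\begin{proof}
By Lemma~\ref{l:prob} and the Chernoff bound, a given empirical probability has relative error above $\epsilon/2$ with probability at most $2\exp(-n\delta^m\epsilon^2/12)$. A union bound over the at most $(3p)^m$ pairs $(T,x_T)$ finishes the proof.
\end{proof}

\section{Algorithm}\label{s:alg}

The algorithm has an integer parameter $D\ge d$. We take $D=d$ except in Section~\ref{s:ext}. Set
\begin{equation}\label{e:par}
L=\Big\lceil\frac{32(D+1)\log(1/\delta)}{\alpha^2}\Big\rceil,\qquad m=\Big\lceil\frac{3\lambda(L+2)}{\alpha}\Big\rceil,\qquad \gamma=\frac{\delta^{3d+9}}2,\qquad\epsilon=\frac\gamma{16}.
\end{equation}
Throughout, $U$ is the set of nodes not yet deleted. The first routine looks for a bounded superset of $N_U(v)$. It may give up, which we denote by $\bot$.

\medskip\noindent\textsc{Screen}$(v,U)$
\begin{enumerate}\itemsep0pt
\item Let $S=\varnothing$.
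\item While some $j\in U\setminus(S+v)$ has $\widehat\ell_v(S)-\widehat\ell_v(S+j)\ge\alpha^2/8$: return $\bot$ if $|S|=L$, and otherwise add one such $j$ to $S$.
\item Let $J$ be the set of $j\in U\setminus(S+v)$ with $\log\widehat q(S+v)-\log\widehat q(S+v+j)\le\alpha/3$.
\item Return $S\cup J$.
\end{enumerate}

The second routine prunes this superset. It then checks whether an active child makes $v$ depend on some non-neighbor.

\medskip\noindent\textsc{Inspect}$(v,U)$
\begin{enumerate}\itemsep0pt
\item Let $C=\textsc{Screen}(v,U)$. Return $\bot$ if $C=\bot$.
\item Let $B=\{a\in C:\widehat\nu(v,a\mid C\setminus\{a\})\ge\alpha/2\}$. Return $\bot$ if $|B|>d$.
\item Return $\bot$ if $|\widehat\ell_v(B+j;\{g,j\})-\widehat\ell_v(B+j;\{g\})|>\gamma$ for some $g\in B$ and $j\in U\setminus(B+v)$.
\item Return $B$.
\end{enumerate}

\noindent\textsc{LearnDAG}
\begin{enumerate}\itemsep0pt
\item Let $U=V$, and let $B_v=\textsc{Inspect}(v,U)$ for every $v$.
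\item Find $v\in U$ with $B_v\ne\bot$ to which one of the following rules applies.
\begin{itemize}
\item[] \emph{Sink rule.} If $\widehat\kappa_v(a,b\mid B_v)\le\gamma$ for all distinct $a,b\in B_v$, let $R=\{v\}$.
\item[] \emph{Clique rule.} Let $F=B_v+v$. If all nodes $u\in F$, with at most one exception, have $B_u=F\setminus\{u\}$, let $R$ be the set of these nodes.
\end{itemize}
\item Delete the nodes of $R$ from $U$ one at a time. When $u$ is deleted, give it the parents $B_u\cap U$ in the output graph $\widehat G$.
\item Recompute $B_a=\textsc{Inspect}(a,U)$ for every $a\in U\cap\bigcup_{u\in R}B_u$.
\item If $U\neq\varnothing$, go to Step 2. Otherwise output $\widehat G$.
\end{enumerate}

\begin{theorem}\label{t:main}
Consider a noisy-OR network on an arbitrary DAG $G$. Define the parameters by~\eqref{e:par} with $D=d$, and let
\[
n\ge12m\,\epsilon^{-2}\delta^{-m}\log(6p/\zeta)=\exp\big(\mathrm{poly}(\lambda/\alpha)\big)\cdot\log(6p/\zeta).
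\]
With probability at least $1-\zeta$, \textsc{LearnDAG} runs in time $O(dm^2np^2)$ and outputs a DAG that is Markov equivalent to $G$.
\end{theorem}

For the second extension we need the \emph{independent cascade model} on a directed graph that may contain cycles. Each node $v$ is a seed with probability $1-e^{-b_v}$, and each arc $a\to v$ is live with probability $1-e^{-w_{av}}$, all independently. A node is active if it can be reached from a seed along live arcs. The parameters obey the same bounds as before. On a DAG this is the noisy-OR model.

\begin{theorem}\label{t:ext}
Each of the following tasks can be solved with probability $1-\zeta$ from $n=O(\log(p/\zeta))$ samples. The implied constants depend only on $\alpha$, $\lambda$ and, where it appears, $\Delta$.
\begin{enumerate}\itemsep0pt
\item[(i)] The Markov equivalence class of a submodular network on an arbitrary DAG can be found in time $O(np^{d+2})$. If every node has at most $\Delta$ neighbors, time $O(np^2)$ suffices.
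\item[(ii)] The skeleton of an independent cascade model in which every node has at most $\Delta$ neighbors can be found in time $O(np^2)$.
\end{enumerate}
\end{theorem}

\section{Algorithm correctness}\label{s:correct}

In this section we assume that $\Acc(m,\epsilon)$ holds. By~\eqref{e:par} we have $2\epsilon\le\alpha/12$, $4\epsilon\le\alpha^2/16$ and $8\epsilon=\gamma/2$.

\subsection{Key structural result and screening}

The analysis rests on two statements, proved in Sections~\ref{s:struct} and~\ref{s:tech}.

\begin{proposition}\label{p:struct}
Consider a submodular network, distinct nodes $a,b$, and a set $S\subseteq V\setminus\{a,b\}$.
\begin{enumerate}\itemsep0pt
\item[(i)] If $a$ and $b$ are adjacent, then $\nu(a,b\mid S)\ge\alpha$.
\item[(ii)] If $a-c-b$ is a path that is not a collider and $c\notin S$, then $\nu(a,b\mid S)\ge\delta^{2|S|+9}$.
\end{enumerate}
\end{proposition}

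\begin{lemma}\label{l:super}
Suppose only that every $s_v$ is nonnegative, nondecreasing and submodular. Then
\[
q(S\cup T)\,q(S\cap T)\ge q(S)\,q(T)\qquad\text{for all }S,T\subseteq V.
\]
\end{lemma}

Applied to $S+a$ and $S+b$, the lemma says that $\nu(a,b\mid S)\ge0$.

\begin{lemma}\label{l:screen}
Let $v\in U\subseteq V$.
\begin{enumerate}\itemsep0pt
\item[(i)] If \textsc{Screen}$(v,U)$ returns a set $C$, then $N_U(v)\subseteq C$ and $|C|<m$.
\item[(ii)] It does return a set if both values of $X_v$ have probability at least $\delta^{D+1}$ given $Z_S$, for every $S\subseteq U\setminus\{v\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each node that passes the test in Step 2 lowers $\ell_v(S)$ by at least $\alpha^2/16$. Under the hypothesis of (ii) we have $|\ell_v(S)|\le(D+1)\log(1/\delta)$, so this happens at most $L$ times. This proves (ii).

For (i), let $S$ be the final set, let $f=-\log q$, and let $\phi_j=f(S+v+j)-f(S+v)$. Every $j\in J$ has $\phi_j\le\alpha/2$. The function $f$ is submodular by Lemma~\ref{l:super}. Together with Lemma~\ref{l:prob}, this gives
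\[
\alpha|J|\le f\big((S+v)\cup J\big)\le f(S+v)+\sum_{j\in J}\phi_j\le\lambda(L+1)+\frac{\alpha|J|}2 .
\]
Hence $|C|\le L+2\lambda(L+1)/\alpha<m$.

Now suppose that a neighbor $j\in N_U(v)$ lies outside $S\cup J$. Then $\phi_j\ge\alpha/4$, so
\[
t:=\P(X_j=1\mid Z_{S+v})\ge1-e^{-\alpha/4}\ge\alpha/5.
\]
Write $\nu=\nu(v,j\mid S)$. By~\eqref{e:nu}, Jensen's inequality and Proposition~\ref{p:struct}(i),
\[
\ell_v(S)-\ell_v(S+j)=\log\big(1-t+te^{\nu}\big)\ge t\nu\ge\alpha^2/5 .
\]
The empirical difference then exceeds $\alpha^2/8$, so Step 2 would not have stopped.
\end{proof}

\subsection{An invariant of the deletion process}

For the rest of this section the network is noisy-OR. A \emph{block} of $G_U$ is a nonempty clique $K\subseteq U$ with the following property. At most one node of $U\setminus K$ is a parent of a node in $K$, and if there is such a node, it is a parent of every node in $K$. We call that node the \emph{anchor} of $K$. If nodes are deleted from $U$, what remains of a block is empty or is again a block.

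We say that $U$ is \emph{good} if the law of $X_U$ factorizes along $G_U$ and there are disjoint blocks such that every node outside them is \emph{regular}. This means that all of its parents in $G$ are still in $U$ and that its factor is the original noisy-OR one. Nodes inside the chosen blocks are called \emph{irregular}, and their factors may be arbitrary conditional distributions. The set $V$ is good, with no blocks. We will often use the fact that
\begin{equation}\label{e:clique}
\text{the family in $G_U$ of an irregular node is a clique.}
\end{equation}

Call $v$ \emph{closed} in $U$ if its blanket in $G_U$ equals $N_U(v)$ and has at most $d$ nodes.

\begin{lemma}\label{l:inspect}
Let $U$ be good. Then \textsc{Inspect}$(v,U)$ returns $N_U(v)$ if $v$ is closed, and $\bot$ otherwise.
\end{lemma}

\begin{proof}
The log odds of $X_v$ given the rest of $X_U$ is a sum with one term for $v$ and one for each child of $v$. The term for $v$ depends only on neighbors of $v$. By~\eqref{e:clique}, so does the term for an irregular child. A regular child $g$ with $X_g=0$ contributes the constant $-w_{vg}$.

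Suppose that \textsc{Screen} returns a set $C$. When all neighbors of $v$ are inactive, the sum above is constant. Therefore $\nu(v,a\mid C\setminus\{a\})=0$ for every non-neighbor $a\in C$. By Proposition~\ref{p:struct}(i), Step 2 computes $B=N_U(v)$.

If $v$ is closed, then each value of $X_v$ has probability at least $\delta^{d+1}$ given the rest of $X_U$, by Lemma~\ref{l:prob}. So \textsc{Screen} returns a set. The differences tested in Step 3 have true value zero, and the routine returns $N_U(v)$.

It remains to show that Step 3 returns $\bot$ when $|B|\le d$ and some child $g$ of $v$ has a parent outside $B+v$. Such a child is regular by~\eqref{e:clique}. Condition on $X_B=\one_{\{g\}}$, and let $\P_0$ and $\P_1$ denote the laws given in addition that $X_v=0$ and $X_v=1$. Put
\[
Y=\sum_{j\in\pa(g)\setminus(B+v)}w_{jg}X_j,\qquad r(y)=\frac{1-e^{-b_g-w_{vg}-y}}{1-e^{-b_g-y}}=1+\frac{1-e^{-w_{vg}}}{e^{b_g+y}-1}.
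\]
Only the term for $g$ in the log odds is now nonconstant, and it equals $\log r(Y)$. Thus, on the variables in $U\setminus(B+v)$, the density of $\P_1$ with respect to $\P_0$ is $r(Y)/\E_0r(Y)$. For $0\le y\le\lambda-b_g$ we have $r(y)\le1/\delta$ and $r'(y)\le-\delta^2$. Lemma~\ref{l:prob} gives
\[
\mathrm{Var}_0Y\ge\alpha^2\,\P_0(Y=0)\,\P_0(Y>0)\ge\alpha^2\delta^{3d+3}.
\]
Consequently
\[
\E_0Y-\E_1Y=\frac{-\mathrm{Cov}_0(r(Y),Y)}{\E_0r(Y)}\ge\alpha^2\delta^{3d+6}.
\]
The weights in $Y$ sum to at most $\lambda$, and $\alpha^2/\lambda\ge\delta^2$. So some $j$ satisfies $\P_0(X_j=1)-\P_1(X_j=1)\ge\delta^{3d+8}\ge2\gamma$. The logit function has derivative greater than one, so the conditional log odds ratio of $X_v$ and $X_j$ is at most $-2\gamma$. This ratio is the quantity tested in Step 3.
\end{proof}

The next lemma describes the nodes that pass the sink rule.

\begin{lemma}\label{l:sink}
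Let $U$ be good, and let $v$ be a closed node that passes the sink rule with $B=N_U(v)$.
\begin{enumerate}\itemsep0pt
\item[(i)] Any two non-adjacent nodes of $B$ are both parents of $v$.
\item[(ii)] If $v$ is regular and has at least two parents, then it has no child in $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we show that a violation gives $\kappa_v(a,b\mid B)\ge\delta^{d+4}\ge2\gamma$ for some $a,b$. We use the inequality
\begin{equation}\label{e:convex}
\varphi(t+u+u')-\varphi(t+u)-\varphi(t+u')+\varphi(t)\ge\alpha^2\min_{[t,\,t+u+u']}\varphi'',
\end{equation}
valid for smooth convex $\varphi$ and $u,u'\ge\alpha$.

(i) Suppose that $a,b\in B$ are non-adjacent and not both parents of $v$. Keep the nodes of $B\setminus\{a,b\}$ inactive. A family containing $v$, $a$ and $b$ belongs to a fourth node $g$. This node is an inactive child of $v$, and it is regular by~\eqref{e:clique}, so its term in the log odds of $v$ is constant. Hence $\ell_v(B;A)$ is an affine function of $\one_A$ for $A\subseteq\{a,b\}$. Both increments are at least $\alpha$, by Proposition~\ref{p:struct}(i).

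We have $h(A)=\varphi(\ell_v(B;A))$ with $\varphi(t)=\log(1+e^t)$. By Lemma~\ref{l:prob}, $\varphi''\ge\delta^{d+1}/2$ on the relevant interval. Now apply~\eqref{e:convex}.

(ii) Let $a,b$ be parents of $v$, and suppose that $v$ has children in $U$. By (i), each child $g$ also has $a$ and $b$ as parents. If $g$ lay in one of the blocks, then the regular node $v$ would be its anchor and $a$ would belong to it. This would make $v$ a parent of $a$, which is impossible. So all children of $v$ are regular.

Let $\rho=\exp(-\sum_gw_{vg})$, with the sum over these children, so that $\delta^d\le\rho\le1-\delta$. For $A\subseteq\{a,b\}$ the odds of $v$ are $\rho(e^{s_v(\one_A)}-1)$. Hence $h(A)=\varphi(s_v(\one_A))$ with $\varphi(t)=\log(1-\rho+\rho e^t)$. On $[0,\lambda]$ we have $\varphi''(t)\ge\rho(1-\rho)e^{-t}\ge\delta^{d+2}$, and~\eqref{e:convex} applies again.
\end{proof}

In the next two lemmas we assume that the records are \emph{current}: $B_u=N_U(u)$ if $u$ is closed, and $B_u=\bot$ otherwise.

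\begin{lemma}\label{l:keep}
If $U$ is good and $R$ is chosen by either rule, then $U\setminus R$ is good.
\end{lemma}

\begin{proof}
\emph{Sink rule.} If $v$ has no child in $U$, then summing over $x_v$ removes its factor and changes nothing else. Suppose that it has children. By Lemma~\ref{l:sink}(ii), either $v$ lies in one of the blocks $K$, or it has at most one parent and we put $K=\{v\}$. In both cases the parents of $v$ form a clique. By Lemma~\ref{l:sink}(i), so does $N_U(v)+v$.

Since $v$ is closed, the parents of each child of $v$ are exactly the earlier nodes of this clique. The factors of $v$ and its children therefore multiply to a conditional law of these nodes given the parents of $v$. Sum this product over $x_v$ and apply the chain rule. The result is a factorization along $G_{U\setminus\{v\}}$ in which only the children of $v$ have new factors.

Let $K^*$ consist of $K\setminus\{v\}$ and the children of $v$. This is a block of $G_{U\setminus\{v\}}$, with the anchor of $K$ if there is one. Any other old block that contains a child of $v$ has $v$ as its anchor, and so lies inside $K^*$. Replacing $K$ and these blocks by $K^*$ shows that $U\setminus\{v\}$ is good.

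\emph{Clique rule.} The nodes of $R$ have no neighbors outside $F$. If they have no child outside $R$, then summing them out leaves the other factors unchanged. Otherwise $F\setminus R$ is a single node $a$ with a parent in $R$. That parent is closed, so all parents of $a$ in $G_U$ lie in $F$. The factors of the nodes in $F$ then involve only $x_F$. Summing their product over $x_R$ leaves a distribution on $x_a$, and $a$ is a source of $G_{U\setminus R}$. We add the block $\{a\}$ unless $a$ is already in a block.
\end{proof}

\begin{lemma}\label{l:progress}
If $U$ is good and nonempty, then one of the two rules applies.
\end{lemma}

\begin{proof}
A regular sink of $G_U$ is closed and has $\kappa_v=0$, so it passes the sink rule. Suppose that every sink is irregular. Among the chosen blocks, let $K$ be the one whose earliest node is as late as possible.

We claim that no $k\in K$ has a child outside $K$. If it did, we could continue along a directed path to a sink, which lies in some block $K'$. At some point the path enters $K'$ from outside, and it must do so from the anchor of $K'$. The anchor precedes all of $K'$ and is no earlier than $k$. This contradicts the choice of $K$.

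Let $F$ consist of $K$ and its anchor, if any. It is the family of the last node of $K$, so $|F|\le d+1$. Each $u\in K$ is closed, with $N_U(u)=F\setminus\{u\}$. The clique rule applies.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

By Lemma~\ref{l:sample} we may assume $\Acc(m,\epsilon)$. We claim that at each visit to Step 2 the set $U$ is good and the records are current. This holds initially by Lemma~\ref{l:inspect}, and goodness persists by Lemma~\ref{l:keep}. The records of the neighbors of $R$ are recomputed. Any other remaining node $u$ is outside the blanket of every node of $R$, because those nodes are closed. By symmetry the blanket of $u$ avoids $R$, so its neighbors and its blanket do not change. This proves the claim. By Lemma~\ref{l:progress}, all nodes are eventually deleted.

In $\widehat G$, the parents of a node are its neighbors in $G$ that are deleted after it. So $\widehat G$ is acyclic and has the skeleton of $G$. Take an unshielded path $a-c-b$, and consider the first round that deletes one of its three nodes.

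If $c$ is deleted in that round, then the sink rule was used, because the set $F$ in the clique rule is a clique. The path is a collider in $\widehat G$, and by Lemma~\ref{l:sink}(i) it is a collider in $G$. Otherwise an endpoint, say $a$, is deleted, and $c\to a$ in $\widehat G$. Since $a$ is closed, $b$ is not in its blanket, so the path is a collider in neither graph. Thus $\widehat G$ and $G$ are Markov equivalent.

Each deleted node causes at most $d$ calls to \textsc{Inspect}, for a total of at most $(d+1)p$ calls. Each call takes time $O(m^2np)$, including the values $\widehat\kappa_v$, which we compute along with $B_v$. Step 2 is visited at most $p$ times and costs $O(d^2p)$ per visit.\qed

\section{Proof of Proposition~\ref{p:struct}}\label{s:struct}

Let $\pi=1-e^{-\alpha}\ge\delta$. For an edge $c\to b$, define a comparison network $\P'$ by replacing $s_b(x)$ with $s_b(x)+\alpha(1-x_c)$. The new function is still nondecreasing and submodular, so Lemma~\ref{l:super} applies to $\P'$. Define $p_{ij}$ as in~\eqref{e:nu}, and $p'_{ij}$ in the same way from $\P'$. Then
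\begin{equation}\label{e:prime}
p'_{11}\,p'_{00}\ge p'_{10}\,p'_{01}.
\end{equation}

\emph{Part (i).} By symmetry assume $a\to b$, and take $c=a$. Configurations with $x_a=1$ have the same probability under $\P$ and $\P'$. Those with $x_a=x_b=0$ lose a factor $e^{-\alpha}$, and those with $x_a=0$ and $x_b=1$ gain probability. So~\eqref{e:prime} gives $e^{-\alpha}p_{11}p_{00}\ge p_{10}p_{01}$.

\emph{Part (ii).} The node $c$ is a parent of $a$ or of $b$, and by symmetry we assume $c\to b$. Let $t_i=\P(X_c=0\mid X_a=i,\,Z_{S+b})$. Comparing the two networks configuration by configuration,
\begin{equation}\label{e:zero}
p'_{i0}=(1-\pi t_i)\,p_{i0}.
\end{equation}

To treat $p'_{i1}$ we use a third network $\P^\circ$. It is obtained from $\P$ by substituting $1$ for $x_b$ in the mechanism of every child of $b$. It agrees with $\P$ on configurations with $x_b=1$, and it too satisfies the hypothesis of Lemma~\ref{l:super}. When $x_c=0$, passing from $\P$ to $\P'$ raises the activation probability of $b$ by $\pi e^{-s_b(x)}$. Hence
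\[
p'_{i1}=p_{i1}+\pi u_i,\qquad u_i=\P^\circ(X_a=i,\,Z_{S+b+c}).
\]
Let $z_i=\P^\circ(X_a=i,Z_S)$. Apply Lemma~\ref{l:super} to $\P^\circ$, first with the sets $S+a$ and $S+b+c$, and then with $S+a$ and $S+b$. This gives
\[
\frac{u_1}{u_0}\le\frac{z_1}{z_0}\le\frac{p_{11}}{p_{01}},\qquad\text{and so}\qquad\frac{p'_{11}}{p'_{01}}\le\frac{p_{11}}{p_{01}}.
\]
Combining the last inequality with~\eqref{e:prime} and~\eqref{e:zero}, we get
\[
e^{\nu(a,b\mid S)}\ge\frac{1-\pi t_1}{1-\pi t_0}.
\]

Part (i), applied to $a$ and $c$ given $Z_{S+b}$, says that $t_1(1-t_0)\le e^{-\alpha}t_0(1-t_1)$. With Lemma~\ref{l:prob},
\[
t_0-t_1=t_0(1-t_1)-t_1(1-t_0)\ge\pi t_0(1-t_1)\ge\delta^{2|S|+7}.
\]
Therefore $\nu(a,b\mid S)\ge\log\big(1+\pi(t_0-t_1)\big)\ge\log(1+\delta^{2|S|+8})\ge\delta^{2|S|+9}$.\qed

\section{Technical lemma}\label{s:tech}

We now prove Lemma~\ref{l:super}. A nonnegative function $H$ on a product of chains is \emph{log-supermodular} if $H(y\vee y')H(y\wedge y')\ge H(y)H(y')$ for all $y,y'$. Products of such functions are log-supermodular. By a theorem of Karlin and Rinott~\cite{KR}, so is the function obtained by summing out one coordinate.

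For $M>0$ and $x,z\in\{0,1\}^V$, let
\[
H(x,z)=\exp\Big(-M\sum_vx_v(1-z_v)\Big).
\]
This function is positive, log-supermodular in $(x,z)$, and nonincreasing in $x$. We average out the variables $x_v$ in reverse topological order, and show that each step preserves these three properties. It then follows that $z\mapsto\E H(X,z)$ is log-supermodular. As $M\to\infty$ this function tends to $q(\{v:z_v=0\})$, which proves the lemma.

Consider the step for $v$. Write $y$ for the other remaining coordinates, including $z$. Write $H(y,x_v)$ for the current function and $s(y)$ for the value of $s_v$. For $t\ge0$, define
\[
\Lambda(y,t)=\log\big(e^{-t}H(y,0)+(1-e^{-t})H(y,1)\big).
\]
The function after the step is $\exp\Lambda(y,s(y))$, which is positive. We need two facts about $\Lambda$.

First, the kernel that takes the values $e^{-t}$ and $1-e^{-t}$ at $x_v=0$ and $x_v=1$ is log-supermodular in $(t,x_v)$. So $\Lambda$ is supermodular in $(y,t)$.

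Second, $e^{\Lambda}=H(y,1)+e^{-t}(H(y,0)-H(y,1))$, and both coefficients are nonnegative. So $\Lambda$ is convex and nonincreasing in $t$. Since $s$ is nondecreasing, this also shows that the new function is nonincreasing in the remaining $x$-coordinates.

Take $y,y'$ with $s(y)\le s(y')$. Let $\overline y=y\vee y'$, $\underline y=y\wedge y'$ and $\eta=s(y)-s(\underline y)\ge0$. Supermodularity gives
\begin{equation}\label{e:first}
\Lambda(y,s(y))+\Lambda(y',s(y'))\le\Lambda(\overline y,s(y'))+\Lambda(\underline y,s(y)).
\end{equation}
Since $s$ is submodular, $s(\overline y)\le s(y')+\eta$. Using in turn monotonicity, convexity and supermodularity of $\Lambda$,
\begin{align*}
\Lambda(\overline y,s(\overline y))-\Lambda(\overline y,s(y'))
&\ge\Lambda(\overline y,s(y')+\eta)-\Lambda(\overline y,s(y'))\\
&\ge\Lambda(\overline y,s(\underline y)+\eta)-\Lambda(\overline y,s(\underline y))\\
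&\ge\Lambda(\underline y,s(y))-\Lambda(\underline y,s(\underline y)).
\end{align*}
So the right side of~\eqref{e:first} is at most $\Lambda(\overline y,s(\overline y))+\Lambda(\underline y,s(\underline y))$. The new function is log-supermodular.\qed

\section{Proof of Theorem~\ref{t:ext}}\label{s:ext}

Use the parameters~\eqref{e:par}, with $D=\max\{d,\Delta^2\}$ when a bound $\Delta$ is given and $D=d$ otherwise. Choose $n$ by Lemma~\ref{l:sample} and assume $\Acc(m,\epsilon)$.

\emph{Part (i).} Suppose that for each $v$ we have a list of sets of size at most $d$, one of which is $\pa(v)$. Say that $S\subseteq V\setminus\{a,b\}$ \emph{separates} $a$ and $b$ if it is on the list of $a$ or of $b$ and $\widehat\nu(a,b\mid S)\le\gamma$.

By Proposition~\ref{p:struct}(i), adjacent nodes are never separated. Non-adjacent nodes are separated by the parent set of the later one. This determines the skeleton. Now let $a-c-b$ be unshielded. If it is a collider, then that parent set omits $c$. If it is not, then every separating set contains $c$, by Proposition~\ref{p:struct}(ii). This determines the unshielded colliders.

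Listing all sets of size at most $d$ gives time $O(np^{d+2})$. If each node has at most $\Delta$ neighbors, then each blanket has at most $D$ nodes, and the hypothesis of Lemma~\ref{l:screen}(ii) holds by Lemma~\ref{l:prob}. The subsets of $\textsc{Screen}(v,V)$ of size at most $d$ then form a list of constant length. This gives time $O(np^2)$.

\emph{Part (ii).} For each $v$ we run $\textsc{Screen}(v,V)$ and prune the result as in Step 2 of \textsc{Inspect}, without the limit on $|B|$. We check the facts that were used to analyze these steps.

Lemma~\ref{l:prob} holds because a seed is active, while a non-seed with no live incoming arc is inactive. Lemma~\ref{l:super} is replaced by the following theorem~\cite{BK,BHK}. In independent percolation on a finite directed graph, the probability that a fixed source reaches no node of $S$ is a log-supermodular function of $S$. We apply it after adding a source whose outgoing arcs represent the seeds.

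For Proposition~\ref{p:struct}(i), fix an arc $a\to b$, and let $\widetilde p_{ij}$ be the probabilities in~\eqref{e:nu} given that this arc is dead. Making the arc live changes $X$ only if $X_a=1$ and $X_b=0$, and it then activates $b$. Hence $p_{0j}=\widetilde p_{0j}$, $p_{11}\ge\widetilde p_{11}$ and $p_{10}=e^{-w_{ab}}\widetilde p_{10}$. Since $\widetilde p_{11}\widetilde p_{00}\ge\widetilde p_{10}\widetilde p_{01}$, we get $\nu(a,b\mid S)\ge w_{ab}\ge\alpha$.

For the hypothesis of Lemma~\ref{l:screen}(ii), note that $Z_S$ is a decreasing event. By Harris's inequality, given $Z_S$, all arcs leaving $v$ are dead with probability at least $e^{-\lambda\Delta}$. On that event, whether $v$ is a seed is independent of $Z_S$. So $\P(X_v=1\mid Z_S)\ge\delta^{\Delta+1}$. Harris's inequality also gives $\P(X_v=0\mid Z_S)\ge\delta$.

Finally, let $T\subseteq V\setminus\{v\}$ contain all neighbors of $v$, and let $x_T$ vanish on them. The event $X_T=x_T$ is the intersection of two independent events. One is that $x_T$ occurs in the graph without $v$. The other is that $v$ is not a seed or has no live outgoing arc. On the intersection, $v$ is active exactly when it is a seed. So the odds of $v$ do not depend on the other coordinates of $x_T$, and pruning removes every non-neighbor.\qed

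\section{Discussion}

Noisy-OR networks of bounded in-degree can be learned in the same time as trees, up to a factor independent of $p$. Neither an unknown order nor nodes of very large out-degree are an obstacle.

Theorem~\ref{t:main} is a directed counterpart of the theorem in~\cite{Bre} and does not contain it. In particular, the Ising result allows couplings of both signs, while all of our mechanisms are increasing. Our argument does not cover inhibitory edges or logistic mechanisms. For logistic mechanisms, conditioning on a common child can cancel a direct edge, so Proposition~\ref{p:struct} fails.

Several other questions remain. We have made no effort to optimize the dependence on $\lambda/\alpha$, and we do not know whether $e^{O(\lambda)}\mathrm{poly}(1/\alpha)\log p$ samples suffice for an efficient algorithm. For general submodular networks with unbounded out-degree, we do not know how to avoid the $p^d$ search. For graphs with cycles we recover only the skeleton, and only under a degree bound.

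\begin{thebibliography}{99}\small\itemsep0pt

\bibitem{AGMR} S.~Arora, R.~Ge, T.~Ma, and A.~Risteski. Provable learning of noisy-or networks. In \emph{STOC}, 2017.

\bibitem{BHK} J.~van den Berg, O.~H\"aggstr\"om, and J.~Kahn. Some conditional correlation inequalities for percolation and related processes. \emph{Random Structures \& Algorithms}, 29, 2006.

\bibitem{BK} J.~van den Berg and J.~Kahn. A correlation inequality for connection events in percolation. \emph{Annals of Probability}, 29, 2001.

\bibitem{Bre} G.~Bresler. Efficiently learning Ising models on arbitrary graphs. In \emph{STOC}, 2015.

\bibitem{BKM} G.~Bresler, F.~Koehler, and A.~Moitra. Learning restricted Boltzmann machines via influence maximization. In \emph{STOC}, 2019.

\bibitem{CHM} D.~M. Chickering, D.~Heckerman, and C.~Meek. Large-sample learning of Bayesian networks is NP-hard. \emph{JMLR}, 5, 2004.

\bibitem{CL} C.~Chow and C.~Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Trans. on Info. Theory}, 14, 1968.

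\bibitem{GMM} J.~Gaitonde, A.~Moitra, and E.~Mossel. Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. In \emph{STOC}, 2025.

\bibitem{GA} M.~Gao and B.~Aragam. Efficient Bayesian network structure learning via local Markov boundary search. In \emph{NeurIPS}, 2021.

\bibitem{GH} A.~Ghoshal and J.~Honorio. Learning linear structural equation models in polynomial time and sample complexity. In \emph{AISTATS}, 2018.

\bibitem{HKM} L.~Hamilton, F.~Koehler, and A.~Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. In \emph{NIPS}, 2017.

\bibitem{HC} J.~Hoffmann and C.~Caramanis. Learning graphs from noisy epidemic cascades. In \emph{SIGMETRICS}, 2019.

\bibitem{HEH} A.~Hyttinen, F.~Eberhardt, and P.~Hoyer. Noisy-OR models with latent confounding. In \emph{UAI}, 2011.

\bibitem{JHS} Y.~Jernite, Y.~Halpern, and D.~Sontag. Discovering hidden variables in noisy-or networks using quartet tests. In \emph{NIPS}, 2013.

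\bibitem{KB} M.~Kalisch and P.~B\"uhlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{JMLR}, 8, 2007.

\bibitem{KR} S.~Karlin and Y.~Rinott. Classes of orderings of measures and related correlation inequalities I. \emph{Journal of Multivariate Analysis}, 10, 1980.

\bibitem{KKT03} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.

\bibitem{KKT05} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Influential nodes in a diffusion model for social networks. In \emph{ICALP}, 2005.

\bibitem{KM} A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. In \emph{FOCS}, 2017.

\bibitem{MAGK} E.~Mokhtarian, S.~Akbari, A.~Ghassami, and N.~Kiyavash. A recursive Markov boundary-based approach to causal structure learning. In \emph{KDD Workshop on Causal Discovery}, 2021.

\bibitem{NS} P.~Netrapalli and S.~Sanghavi. Learning the graph of epidemic cascades. In \emph{SIGMETRICS}, 2012.

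\bibitem{Pearl} J.~Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.

\bibitem{RSZ} J.~Ramsey, P.~Spirtes, and J.~Zhang. Adjacency-faithfulness and conservative causal inference. In \emph{UAI}, 2006.

\bibitem{QMR} M.~Shwe et al. Probabilistic diagnosis using a reformulation of the INTERNIST-1/QMR knowledge base I. \emph{Methods of Information in Medicine}, 30, 1991.

\bibitem{SGS} P.~Spirtes, C.~Glymour, and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, second edition, 2000.

\bibitem{URBY} C.~Uhler, G.~Raskutti, P.~B\"uhlmann, and B.~Yu. Geometry of the faithfulness assumption in causal inference. \emph{Annals of Statistics}, 41, 2013.

\bibitem{VP} T.~Verma and J.~Pearl. Equivalence and synthesis of causal models. In \emph{UAI}, 1990.

\end{thebibliography}
\end{document}
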